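\documentclass[onecolumn,10pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Cost of Not Striping in Multi-Server Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A library of $N$ files is stored, each file as a whole, on $L$ data servers protected by $P$ MDS parity servers. Every server broadcasts on its own channel to $K$ users, each of which caches $M$ files. The known pairing schemes reduce the single-server rate by a factor of at most two, however large $L$ is. We show that coded placement puts all $L+P$ servers to use. When $K(M+1)\ge N$, the optimal worst-case rate per server, over all linear and nonlinear codes, lies between $\frac{N-M}{(L+2P+1)(M+1)}$ and $\frac{N}{(L+P)(M+1)}$. The ratio of these bounds tends to one as $M/N\to0$ and $(P+1)/L\to0$. For every fixed $M/N\in(0,1)$ we also find exact many-user limits among schemes whose placement or delivery is linear. In that class, as $K,L\to\infty$ with $P/L\to0$, the optimal rate is $(x+o(1))/L$, where $M/N=(1-e^{-x})/x$. This is strictly more traffic than a striped library needs, but the total excess is less than one file. Without parity servers, we find the limit in the same class for each fixed $L$ as $K,N\to\infty$.
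\end{abstract}

\section{Introduction}\label{intro}

Coded caching, introduced by Maddah-Ali and Niesen \cite{MN}, uses the memories of the users to make one transmission useful to many of them. Consider one server, $N$ files and $K$ users with caches of $M$ files, and put $\lambda=M/N$. At integer values of $K\lambda$ their scheme (the MN scheme) broadcasts
\[
R_{MN}=\frac{K(1-\lambda)}{1+K\lambda}
\]
files, which tends to $(1-\lambda)/\lambda$ as $K$ grows. For $K\le N$ this is optimal under uncoded placement \cite{WTP,YMA1}. For arbitrary placement, the optimum was determined within a factor of $2.00884$ in \cite{YMA2}.

Large libraries are kept on many servers. In \cite{SMK} every server holds the whole library, and in \cite{MGL} every server holds a coded piece of every file. Luo, Aggarwal and Peleato \cite{LAP} studied $L$ data servers and $P$ parity servers with independent broadcast channels. If every file is \emph{striped}, that is, divided among all data servers, then each server needs to send only $R_{MN}/(L+P)$. They pointed out that operators often prefer to store whole files, and they designed schemes for that case. The difficulty is that files on different servers cannot be combined in one message.

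For $L=2$ and $P=1$, the scheme in \cite{LAP} pairs the messages of the MN scheme and has rate between $\frac12R_{MN}$ and $\frac59R_{MN}$. Cheng, Zhang, Jiang and Wei \cite{CZJW} found better pairings, which bring the rate closer to $\frac12R_{MN}$. Both papers treat more data servers with one or two parities, but the rates stay at or above $\frac12R_{MN}$. For small caches, \cite{LAP} also adapts the coded placement of Tian and Chen \cite{TC}, whose total traffic is of order $N$ when $\lambda$ is fixed. So for large libraries a factor of order $L$ separates the known rates with and without striping. As far as we know, it has been open how much of this factor is necessary.

In this paper we show that very little of it is. Let $R^*$ be the optimal worst-case rate per server without striping. If $K(M+1)\ge N$, which includes the range $KM/N\ge1$ of the pairing schemes, then
\begin{equation}\label{eq-main}
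\frac{N-M}{(L+2P+1)(M+1)}\ \le\ R^*\ \le\ \frac{N}{(L+P)(M+1)} .
\end{equation}
The lower bound holds for arbitrary codes. Hence $R^*$ is determined asymptotically, including its constant, when $\lambda\to0$ and $(P+1)/L\to0$. Coded placement is essential here: for fixed $P$ and $\lambda$ and many users and files, every uncoded placement is worse by a factor of order $L$.

For fixed $\lambda\in(0,1)$ we then determine the cost of not striping, among schemes in which at least one of the two phases is linear. If $P=0$, $L$ is fixed and $K,N\to\infty$, the optimal rate in this class tends to the root $r$ of
\[
\lambda=\frac1L\sum_{l=1}^{L}(1+r)^{-l}.
\]
If $K,L\to\infty$ and $P/L\to0$, as in wide RAID-4 and RAID-6 arrays, then $L$ times the optimal rate in this class tends to the root $x$ of
\[
\lambda=\frac{1-e^{-x}}{x}.
\]
For example, at $\lambda=\frac12$ the servers together must send about $1.594$ files, while one file suffices with striping.

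The main contributions are the two converse bounds. The construction builds on a single-server code which Lu, Liu and Kang \cite{LLK} designed for demand privacy, and whose delivery happens to encode each file separately. Their code, spread over the servers, gives the upper bound in \eqref{eq-main}. We extend it so that each server also codes across its own files, which attains the limit for fixed $L$.

Section \ref{sec-pre} gives the model, the earlier schemes and the limitation of uncoded placement. Section \ref{sec-main} contains the scheme and the two converse bounds. Section \ref{sec-general} treats fewer users, many parity servers and server failures. Section \ref{sec-con} concludes with what remains open.

\section{Preliminaries}\label{sec-pre}

\subsection{System model and two entropy inequalities}

Write $[m]=\{1,\ldots,m\}$ and let $N=nL$. The library $W$ consists of $N$ independent uniform files of $F$ bits. Data server $l\in[L]$ stores $W_{l,1},\ldots,W_{l,n}$. We also number the files consecutively, so that $W_{(l-1)n+a}=W_{l,a}$. Parity server $p\in[P]$ stores $\sum_l\alpha_{p,l}W_{l,a}$ for each $a\in[n]$. Here the files are read as vectors over a field of characteristic two, and the coefficients define an MDS code, so that any $L$ servers determine the library. RAID-4 is the case $P=1$, $\alpha_{1,l}=1$.

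\begin{itemize}
\item In the placement phase, user $k$ stores a function $Z_k$ of $W$ of at most $MF$ bits.
\item In the delivery phase, the request $\bd=(d_1,\ldots,d_K)\in[N]^K$ becomes known to everyone. Each server broadcasts a function of its own content of at most $RF$ bits. We write $X=(X_1,\ldots,X_L)$ for the messages of the data servers and $\widetilde X$ for all $L+P$ messages.
\item For every $\bd$, each user $k$ recovers $W_{d_k}$ from $Z_k$ and $\widetilde X$ without error.
\end{itemize}

A pair $(M,R)$ is \emph{achievable} if it is a limit of pairs attained by such schemes, with $F$ arbitrary. The least achievable rate at memory $M$ is $R^*$. A scheme \emph{has a linear phase} if all its caches are $\mathbb F_2$-linear functions of $W$, or all its messages are. The other phase and the decoders are then unrestricted. Linearity over any field of characteristic two implies $\mathbb F_2$-linearity. The optimum over schemes with a linear phase is denoted by $R^*_{\rm lin}$.

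All entropies are measured in units of $F$ bits. For a binary vector space $S$ we correspondingly write $|S|=(\dim S)/F$.

The first inequality is a conditional form of \cite[Lemma 2]{YMA2}.

\begin{lemma}\label{le-chain}
For every request, every $s\le K$ and every function $V$ of $W$,
\[
H(\widetilde X\mid V)\ge\sum_{j=1}^{s}H(W_{d_j}\mid Z_1,\ldots,Z_j,W_{d_1},\ldots,W_{d_{j-1}},V).
\]
\end{lemma}
\begin{proof}
Let $V_0=V$ and $V_j=(V_{j-1},Z_j,W_{d_j})$. Since user $j$ decodes,
\[
H(\widetilde X\mid V_{j-1})\ge H(\widetilde X\mid V_{j-1},Z_j)=H(W_{d_j}\mid V_{j-1},Z_j)+H(\widetilde X\mid V_j).
\]
Now sum over $j$.
\end{proof}

The second is an entropy form, for binary vector spaces, of Christ's Brascamp--Lieb inequality on finite groups \cite[Theorem 1.1]{Christ}. We include a proof by the doubling method of \cite{Lieb,GN}.

\begin{lemma}\label{le-BL}
Let $A_\bd$ be finitely many linear maps on a finite binary vector space, and let $\E$ denote an average over $\bd$. Suppose that $\E|A_\bd B|\ge\theta|B|-\delta$ for every subspace $B$. Then $\E H(A_\bd Y)\ge\theta H(Y)-\delta$ for every random vector $Y$ in that space.
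\end{lemma}
\begin{proof}
Put $\Phi(Y)=\theta H(Y)-\E H(A_\bd Y)$. By compactness we can choose, among the laws maximizing $\Phi$, one of largest entropy. Let $Y,Y'$ be independent with this law and let $\Sigma=Y+Y'$. Then
\[
H(\Sigma)+H(Y\mid\Sigma)=2H(Y),\qquad H(A_\bd\Sigma)+H(A_\bd Y\mid\Sigma)\le2H(A_\bd Y).
\]
So $\Phi(\Sigma)$, plus the average of $\Phi$ over the conditional laws of $Y$ given $\Sigma$, is at least $2\Phi(Y)$. Hence $\Sigma$ is also a maximizer, and $H(\Sigma)\le H(Y)=H(\Sigma\mid Y')$. Thus $Y+y$ has the same law for all $y$ in the support of $Y$. The support therefore lies in one coset of the subspace $B$ of translations that preserve the law of $Y$, and $Y$ is uniform on that coset. It follows that $\max\Phi=\theta|B|-\E|A_\bd B|\le\delta$.
\end{proof}

\subsection{The schemes in \cite{LAP} and \cite{CZJW}}

Let $t=K\lambda$ be an integer. The MN scheme divides each file into packets indexed by the $t$-subsets of users, and each user caches the packets whose index contains it. One XOR is sent for each $(t+1)$-subset. With $L=2$ and $P=1$, two suitably related XORs can be replaced by one message from each of the three servers. This leads to the following result.

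\begin{theorem}\label{th-old}(\cite{LAP,CZJW})
Let $L=2$ and $P=1$, and suppose that the two data servers receive equally many requests. Then the rate $(\frac12+\frac16\Delta)R_{MN}$ is attained, where $\Delta$ is the fraction of XORs left unpaired. One can take $\Delta=0$ for even $t$ and $\Delta\le\frac13$ for odd $t$. For odd $t$ and large $K$, the pairings of \cite{CZJW} give $\Delta\le\frac1{27}+o(1)$ at $\lambda=\frac13,\frac23$ and $\Delta=o(1)$ at $\lambda=\frac12$.
\end{theorem}

\subsection{Research motivation}

As long as the caches hold plain bits of the files, no delivery method can gain a factor that grows with the number of data servers. This follows from the argument of \cite{WTP,YMA1}.

\begin{lemma}\label{le-uncoded}
Let $s=\min\{K,n\}$. Every scheme with uncoded placement satisfies
\[
R\ge\frac1{P+1}\cdot\frac{s(1-\lambda)}{1+s\lambda}.
\]
\end{lemma}
\begin{proof}
Fix $s$ users. There is a data server whose bits are cached, on average, by at most $s\lambda$ of them. Let $V$ be the content of the other data servers, so that $H(\widetilde X\mid V)\le(P+1)R$. Order the $s$ users at random, and independently assign them random distinct files of the chosen server.

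The $j$th term in Lemma \ref{le-chain} is the fraction of the $j$th file that none of the first $j$ users caches. If a bit is cached by $\kappa$ of the $s$ users, then on average $(s-\kappa)/(\kappa+1)$ users precede all of these. So $(P+1)R$ is at least the mean of $(s-\kappa)/(\kappa+1)$ over the bits of the server. This function of $\kappa$ is convex and decreasing, and Jensen's inequality gives the claim.
\end{proof}

The obstruction appears when many users request files of one server. The other data servers can then help only by cancelling terms in the $P$ parity messages. To get more from them, the users themselves must cache parities across the servers.

\section{Improved scheme and its optimality}\label{sec-main}

\subsection{A scheme with coded placement}\label{sub-scheme}

Fix a rational $q\in(0,1)$ and let $\Omega=[K]\times[L]$. Divide each file $W_{l,a}$ into packets $W_{l,a,\cT}$, $\cT\subseteq\Omega$. As in decentralized caching \cite{MN2}, the packet with index $\cT$ has length $p(\cT)F$, where
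\[
p(\cT)=q^{\#\cT}(1-q)^{KL-\#\cT}.
\]
Choose $F$ so that every packet consists of a multiple of $L+P$ field symbols.

Take commuting variables $y_\omega$, $\omega\in\Omega$, with $y_\omega^2=0$, and put $y^\cT=\prod_{\omega\in\cT}y_\omega$. We write a file as the polynomial
\[
W_{l,a}=\sum_{\cT\subseteq\Omega}W_{l,a,\cT}\,y^\cT .
\]
Let $\partial_\omega y^\cT=y^{\cT\setminus\{\omega\}}$ if $\omega\in\cT$, and $\partial_\omega y^\cT=0$ otherwise. In characteristic two, a check on monomials gives
\begin{equation}\label{eq-leibniz}
\partial_\omega(y_{\omega'}f)=y_{\omega'}\partial_\omega f+
\begin{cases}f,&\omega=\omega',\\0,&\omega\ne\omega'.\end{cases}
\end{equation}
Each operation below shifts all degrees by the same amount, so only packets of equal length are ever added.

\begin{itemize}
\item User $k$ caches
\[
Z_{k,a}=\sum_{l=1}^{L}\partial_{k,l}W_{l,a},\qquad a\in[n].
\]
\item Suppose that user $j$ requests $W_{l_j,a_j}$ for each $j\in[K]$. Data server $l$ forms
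\[
X_l=\sum_{j=1}^{K}y_{j,l_j}W_{l,a_j},
\]
which involves only its own files.
\item User $k$ decodes by the identity
\[
\sum_{l=1}^{L}\partial_{k,l}X_l=W_{l_k,a_k}+\sum_{j=1}^{K}y_{j,l_j}Z_{k,a_j}.
\]
This follows from \eqref{eq-leibniz}, because $(k,l)=(j,l_j)$ holds only for $j=k$ and $l=l_k$.
\end{itemize}

The coefficient of $y^\cT$ in $Z_{k,a}$ has length $\frac q{1-q}p(\cT)F$. It vanishes if $\cT$ contains $\{k\}\times[L]$, and these sets have total weight $q^L$. So the memory used is
\[
\frac{nq(1-q^L)}{1-q}=N\varphi_L(q),\qquad\text{where}\quad \varphi_L(q)=\frac{q+q^2+\cdots+q^L}{L}.
\]
The coefficient of $y^\cT$ in $X_l$ has length at most $\frac{1-q}{q}p(\cT)F$. So $X_l$ has size at most $(1-q)/q$ files.

When $n=1$ the message can be shortened. In that case $X_l=vW_{l,1}$ with $v=\sum_jy_{j,l_j}$, and $vX_l=0$ because $v^2=0$. Put $y=y_{1,l_1}$ and write $v=y+v'$ and $X_l=yX'+X''$, where $v',X',X''$ do not involve $y$. The coefficient of $y$ in $vX_l=0$ gives $X''=v'X'$. It therefore suffices to send the coefficients of the monomials that contain $y$, and these have total size $1-q$. For general $n$ we may use this version by treating every file as a server of its own. Then the memory is $N\varphi_N(q)$ and each real server sends $n(1-q)$. This version is the code of \cite[Theorem 1]{LLK} without its privacy keys, in polynomial notation and with packet lengths that give its many-user limit for every $K$.

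In both versions, all data servers apply the \emph{same} linear map to their contents. Let the parity servers apply it too. The $L+P$ results form a codeword of the storage code, so any $L$ of them determine $X_1,\ldots,X_L$. Following \cite[Section II-D]{LAP}, divide each packet into $L+P$ equal parts, and let the $i$th parts be served by the $L$ cyclically consecutive servers starting at server $i$. This multiplies the rate by $L/(L+P)$. Irrational $q$ are reached by limits, so we have proved the following.

\begin{lemma}\label{le-ach}
For all $K,L,P,n$ and $q\in(0,1)$, the following pairs are achievable with both phases linear:
\begin{align}
\lambda&=\varphi_L(q),& R&=\frac{L}{L+P}\cdot\frac{1-q}{q};\label{eq-ach1}\\
\lambda&=\varphi_N(q),& R&=\frac{N(1-q)}{L+P}.\label{eq-ach2}
\end{align}
In particular $R^*\le R^*_{\rm lin}\le\frac{N}{(L+P)(M+1)}$, by taking $q=\frac M{M+1}$ in \eqref{eq-ach2}, or $q\to0$ if $M=0$.
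\end{lemma}

\begin{example}\label{ex}
Consider three servers storing $A_a$, $B_a$ and $A_a+B_a$, $a\in[n]$. User $k$ caches $Z_{k,a}=\partial_{k,1}A_a+\partial_{k,2}B_a$. If there are two users and they request $A_1$ and $B_2$, the messages are
\[
X_1=y_{1,1}A_1+y_{2,2}A_2,\qquad X_2=y_{1,1}B_1+y_{2,2}B_2,
\]
and the parity server can form $X_1+X_2$. User $1$ obtains
\[
A_1=\partial_{1,1}X_1+\partial_{1,2}X_2+y_{1,1}Z_{1,1}+y_{2,2}Z_{1,2}.
\]

For any $K$ and $n$, \eqref{eq-ach1} gives $R=\frac{2(1-q)}{3q}$ at $\lambda=\frac{q+q^2}2$. As $K,n\to\infty$, the rates in Theorem \ref{th-old} are at least $\frac{1-\lambda}{2\lambda}-o(1)$. By Lemma \ref{le-uncoded}, so is the rate of every scheme with uncoded placement. The ratio of our rate to this limit is
\[
\frac{4(1+q)}{3(2+q)}\in\Big(\frac23,\frac89\Big).
\]
So even three servers gain at every fixed $\lambda$, once there are enough users and files.
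\end{example}

\subsection{Small $\lambda$: a converse for arbitrary codes}\label{sub-arb}

For an arbitrary scheme define
\[
a(j,u)=H(W_u\mid Z_1,\ldots,Z_j,W_{u+1},\ldots,W_N)\in[0,1],\qquad j\in[K],\ u\in[N].
\]
The memory constrains the rows of this array, and the rate constrains its diagonals. For the rows, the chain rule gives
\begin{equation}\label{eq-row}
\sum_{u=1}^{N}\big(1-a(j,u)\big)=I(W;Z_1,\ldots,Z_j)\le jM .
\end{equation}
For the diagonals, fix $s\le K$ and $v\in[N]$, and let user $j\le\min\{s,v\}$ request file $v-j+1$. Given $V=(W_{v+1},\ldots,W_N)$, the messages of all data servers after the first $\lceil v/n\rceil$ are determined. This is where we use that the files are not striped. Lemma \ref{le-chain} yields
\begin{equation}\label{eq-diag}
\sum_{j=1}^{\min\{s,v\}}a(j,v-j+1)\le\big(\lceil v/n\rceil+P\big)R .
\end{equation}

Let $m\in[L]$ and $s\le\min\{K,mn\}$. Sum \eqref{eq-diag} over $v\in[mn]$ and apply \eqref{eq-row}, whose terms are nonnegative:
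\begin{equation}\label{eq-sum}
\frac{mn(m+2P+1)}2R\ \ge\ \sum_{j=1}^{s}\sum_{u=1}^{mn-j+1}a(j,u)\ \ge\ \sum_{j=1}^{s}\big(mn+1-j(M+1)\big).
\end{equation}
Suppose that $M<mn\le K(M+1)$. Put $z=\frac{mn+1}{M+1}$ and $s=\lceil z\rceil-1$, so that $1\le s\le\min\{K,mn\}$. Then
\[
\sum_{j=1}^{s}(z-j)=\frac{z(z-1)}2+\frac{(z-s)(s+1-z)}2\ge\frac{z(z-1)}2 .
\]
So the right side of \eqref{eq-sum} is at least $\frac{(mn+1)(mn-M)}{2(M+1)}$, and we conclude that
\begin{equation}\label{eq-m}
R\ge\frac{mn-M}{(m+2P+1)(M+1)}\qquad\text{for every $m\in[L]$ with $mn\le K(M+1)$}.
\end{equation}
The case $mn\le M$ is trivial. The bound passes to achievable pairs by applying it at $(M+\varepsilon,R+\varepsilon)$ and letting $\varepsilon\to0$. Taking $m=L$ and using Lemma \ref{le-ach}, we obtain the first main result.

\begin{theorem}\label{th-arb}
If $K(M+1)\ge N$, then the optimal rate over all codes satisfies
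\[
\frac{N-M}{(L+2P+1)(M+1)}\le R^*\le\frac{N}{(L+P)(M+1)} .
\]
In particular, $R^*=(1+o(1))\frac{N}{L(M+1)}$ along any sequence of such systems with $\lambda\to0$ and $(P+1)/L\to0$.
\end{theorem}

For $\lambda<1$ the ratio of the two bounds is $\big(1+\frac{P+1}{L+P}\big)/(1-\lambda)$. For three servers it is $\frac4{3(1-\lambda)}$. By Lemma \ref{le-uncoded}, when $\lambda$ is fixed and $K,n\to\infty$, uncoded placement is worse than the optimum by a factor of at least $(1-\lambda-o(1))\frac{L+P}{P+1}$.

\subsection{Every $\lambda$: the exact limit with a linear phase}\label{sub-lin}

To remove the factor $1-\lambda$ we must count the part of the broadcast that a user does not learn. We divide the library into layers according to the fraction of each layer that is broadcast. We find a user whose request hardly affects these layers. We then bound the uncertainty of that user, adding one server at a time.

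Let $\cW=\cW_1\oplus\cdots\oplus\cW_L$ be the binary vector space of all libraries, where $\cW_l$ belongs to server $l$. Put $\cW_{\le m}=\cW_1\oplus\cdots\oplus\cW_m$ and define $\cW_{>m}$ similarly. A subspace $S$ is \emph{split} if $S=\bigoplus_l(S\cap\cW_l)$. Sums of split subspaces are split.

The coset $W+S$ is a random variable. Conditioning on it leaves $W$ unknown only in the directions of $S$, so $H(W\mid W+S)=|S|$. The pair $(W+S,W+S')$ is equivalent to $W+(S\cap S')$. For the messages $X$ of the data servers under request $\bd$, define
\[
h_\bd(S)=H(X\mid W+S)\in[0,LR].
\]

\begin{lemma}\label{le-h}
The following hold for every scheme.
\begin{enumerate}
\item If $S'\subseteq S$, then $0\le h_\bd(S)-h_\bd(S')\le|S|-|S'|$.
\item $h_\bd(S+S')+h_\bd(S\cap S')\le h_\bd(S)+h_\bd(S')$.
\item If $S$ is split, then $h_\bd(S)=\sum_lh_\bd(S\cap\cW_l)$.
\item For each $S$ there is a split $S^\circ$ with $|S^\circ|=|S|$ and $h_\bd(S^\circ)\le h_\bd(S)$ for all $\bd$.
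\end{enumerate}
\end{lemma}
\begin{proof}
The difference in 1) equals $I(X;W+S'\mid W+S)$, which is at most $H(W+S'\mid W+S)=|S|-|S'|$.

By the dimension formula, $W+S$ and $W+S'$ are independent given $W+(S+S')$. Hence
\[
I\big(X;W+S\mid W+(S+S')\big)\le I(X;W+S\mid W+S'),
\]
which is 2).

If $S$ is split, the contents of the data servers are independent given $W+S$, and that of server $l$ is uniform on a coset of $S\cap\cW_l$. This gives 3).

For 4), let $S^\circ_l$ be the projection of $S\cap\cW_{\le l}$ to $\cW_l$, and let $S^\circ=\bigoplus_lS_l^\circ$. Then $|S^\circ|=|S|$. Given $W+(S\cap\cW_{\le l})$, the content of server $l$ is uniform on a coset of $S_l^\circ$, while $W+S$ and $X_{l+1},\ldots,X_L$ are known. So
\[
h_\bd(S)=\sum_lH(X_l\mid X_{l+1},\ldots,X_L,W+S)\ge\sum_lh_\bd(S_l^\circ)=h_\bd(S^\circ).\qedhere
\]
\end{proof}

For a probability law $\pi$ on requests and $\theta\in[0,1]$, put
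\[
\rho_\pi(S)=\E_\pi h_\bd(S),\qquad G_{\pi,\theta}(S)=\theta|S|-\rho_\pi(S),\qquad\psi(\pi,\theta)=\max_SG_{\pi,\theta}(S).
\]
By Lemma \ref{le-h}.4, the maximum is attained at a split subspace. If $S$ and $S'$ are split maximizers for $\theta\le\theta'$ respectively, then Lemma \ref{le-h}.2 gives
\[
G_{\pi,\theta'}(S+S')-G_{\pi,\theta'}(S')\ge G_{\pi,\theta'}(S)-G_{\pi,\theta'}(S\cap S')\ge G_{\pi,\theta}(S)-G_{\pi,\theta}(S\cap S')\ge0 .
\]
So $S+S'$ is a split maximizer for $\theta'$. Consequently there is a largest split maximizer $S_\pi(\theta)$, and it increases with $\theta$. Also $S_\pi(1)=\cW$ by Lemma \ref{le-h}.1. This is the usual construction of the principal partition of a submodular function \cite{Fuj}, or of a Harder--Narasimhan filtration \cite{HN}.

The next lemma is the only place where linearity is used.

\begin{lemma}\label{le-inc}
Suppose that the scheme has a linear phase. Let $S'\subseteq S$ and $G_{\pi,\theta}(S')\ge\psi(\pi,\theta)-\delta$. Let $V=(Z_k,W+Q)$ for some user $k$ and subspace $Q$. Then
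\[
\E_\pi\big[H(X\mid V,W+S)-H(X\mid V,W+S')\big]\ge\theta\big[H(W\mid V,W+S)-H(W\mid V,W+S')\big]-\delta .
\]
\end{lemma}
\begin{proof}
The hypothesis gives
\begin{equation}\label{eq-B}
\rho_\pi(B)-\rho_\pi(S')\ge\theta(|B|-|S'|)-\delta\qquad\text{for every subspace }B\supseteq S'.
\end{equation}

If the placement is linear, then $(V,W+S)$ is equivalent to $W+C$, where $C=\ker Z_k\cap Q\cap S$. By Lemma \ref{le-h}.2 and \eqref{eq-B}, the left side of the claim is
\[
\rho_\pi(C)-\rho_\pi(C\cap S')\ge\rho_\pi(C+S')-\rho_\pi(S')\ge\theta(|C|-|C\cap S'|)-\delta ,
\]
and the last expression is the right side.

If the delivery is linear, write $X=D_\bd W$, so that $h_\bd(B)=|D_\bd B|$. Let $A_\bd:\cW/S'\to D_\bd\cW/D_\bd S'$ be the induced map. Then \eqref{eq-B} is the hypothesis of Lemma \ref{le-BL}. Apply that lemma to the law of $Y=W+S'$ given each value of $(V,W+S)$. Since $A_\bd Y$ is a function of $X$ as well as of $Y$,
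\[
\E_\pi I(X;Y\mid V,W+S)\ge\E_\pi H(A_\bd Y\mid V,W+S)\ge\theta H(Y\mid V,W+S)-\delta .
\]
This is again the claim.
\end{proof}

For $\theta\in[0,1]$ define
\[
c(\theta)=\theta+\frac{1-\theta}n,\qquad\gamma(\theta)=\frac{1-\theta}{n\,c(\theta)}=\frac{1-\theta}{1+(n-1)\theta},
\]
and put $\gamma(\theta)=0$ for $\theta>1$. On $[0,1]$ the function $c$ is positive and nondecreasing, and $1-\gamma=\theta/c$. The function $\gamma$ is nonnegative, decreasing and convex there, and hence so are its positive integer powers.

\begin{lemma}\label{le-key}
For all $K,L,P,n$, every scheme with a linear phase satisfies
\begin{equation}\label{eq-key}
\lambda\ \ge\ \varphi_L\big(\gamma(R/n)\big)-PR-\frac{1+5LR}{K^{1/3}} .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $R\le n$. Put $J=\lceil K^{2/3}\rceil$, $\eta=K^{-1/3}/N$, and $\theta_i=\min\{i\eta,1\}$ for $0\le i\le J$.

\emph{Step 1: choice of a user and of the layers.}
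We use an energy increment argument. Let $\Psi(\pi)=\sum_{i=1}^{J}\psi(\pi,\theta_i)$. Since $\theta N-LR\le\psi(\pi,\theta)\le\theta N$, all values of $\Psi$ lie in an interval of length $JLR$. Draw $d_1,\ldots,d_K$ independently and uniformly, reveal them one at a time, and evaluate $\Psi$ at the conditional law of $\bd$. The $K$ expected increments sum to at most $JLR$. So there are a user $k$ and values of $d_1,\ldots,d_{k-1}$ such that
\[
\frac1N\sum_{u=1}^{N}\Psi(\pi_u)-\Psi(\pi)\le\frac{JLR}K .
\]
Here $\pi$ is the law of $\bd$ given these values, and $\pi_u$ is the law given also $d_k=u$.

Write $Z=Z_k$. Let $S_0=\{0\}$, $S_i=S_\pi(\theta_i)$ for $i\in[J]$, and $S_{J+1}=\cW$. Note that $S_0$ is a maximizer for $\theta_0=0$ under every law. Put
\[
\delta_{u,i}=\psi(\pi_u,\theta_i)-G_{\pi_u,\theta_i}(S_i)\ge0,\qquad\delta_u=\sum_{i=0}^{J}\delta_{u,i}.
\]
Since $G_{\pi,\theta}$ is the average of the $G_{\pi_u,\theta}$, we have
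\begin{equation}\label{eq-delta}
\frac1N\sum_{u=1}^{N}\delta_u\le\frac{JLR}K .
\end{equation}
We shall use the notation
\begin{align*}
f_{i,l}&=|S_i\cap\cW_l|-|S_{i-1}\cap\cW_l|,& g_{i,m}&=\sum_{l\le m}f_{i,l},& S_{i,m}&=S_i\cap\cW_{\le m},\\
U_{i,m}&=H(W\mid Z,W+S_{i,m}),&\tau_{i,m}&=U_{i,m}-U_{i-1,m}.
\end{align*}
Thus $f_{i,l}$ is the size of layer $i$ on server $l$. The number $U_{i,m}$ is the uncertainty of the user when only the first $i$ layers of the first $m$ servers are unknown. Clearly $U_{0,m}=U_{i,0}=0$.

\emph{Step 2: a recursion over the servers.}
Fix $i\in[J]$, $m\in[L]$ and a file $u$ of server $m$. Put $b_u(j)=H(W_u\mid Z,W+S_{j,m})$, so that $b_u(0)=0$. If $d_k=u$, then $Z$, $X$ and the parity messages determine $W_u$. Hence
\begin{equation}\label{eq-dec}
b_u(i)+H(X\mid Z,W_u,W+S_{i,m})=H(W_u,X\mid Z,W+S_{i,m})\le h_\bd(S_{i,m})+PR .
\end{equation}
We average over $\pi_u$ and estimate both sides.

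For the right side, compare the values of $G_{\pi_u,\theta_j}$ at $S_j$ and at $S_{j-1,m}\oplus(S_j\cap\cW_{>m})$. By Lemma \ref{le-h}.3 and the definition of $\delta_{u,j}$,
\[
\rho_{\pi_u}(S_{j,m})-\rho_{\pi_u}(S_{j-1,m})\le\theta_jg_{j,m}+\delta_{u,j}.
\]
As $\theta_j\le\theta_{j-1}+\eta$ and $\sum_jg_{j,m}\le N$, summation gives
\begin{equation}\label{eq-up}
\rho_{\pi_u}(S_{i,m})\le\sum_{j=1}^{i}\theta_{j-1}g_{j,m}+\eta N+\delta_u .
\end{equation}

For the left side, apply Lemma \ref{le-inc} to $S_{j-1}\subseteq S_j$ with $\pi_u$, $\theta_{j-1}$, $\delta_{u,j-1}$ and $Q=\{w\in\cW_{\le m}:w_u=0\}$. Then $(V,W+S_j)$ is equivalent to $(Z,W_u,W+S_{j,m})$, and given it $W$ has entropy $U_{j,m}-b_u(j)$. Summation gives
\begin{equation}\label{eq-low}
\E_{\pi_u}H(X\mid Z,W_u,W+S_{i,m})\ge\sum_{j=1}^{i}\theta_{j-1}\big(\tau_{j,m}-b_u(j)+b_u(j-1)\big)-\delta_u .
\end{equation}

Combining \eqref{eq-dec}--\eqref{eq-low}, we get
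\begin{equation}\label{eq-comb}
\sum_{j=1}^{i}(1-\theta_{j-1})\big(b_u(j)-b_u(j-1)\big)+\sum_{j=1}^{i}\theta_{j-1}(\tau_{j,m}-g_{j,m})\le\eta N+PR+2\delta_u .
\end{equation}
The first sum equals $(1-\theta_{i-1})b_u(i)+\sum_{j=1}^{i-1}(\theta_j-\theta_{j-1})b_u(j)$, in which all coefficients are nonnegative. By subadditivity, the sum of $b_u(j)$ over the $n$ files of server $m$ is at least their joint conditional entropy, which is $U_{j,m}-U_{j,m-1}$. So we may average \eqref{eq-comb} over these files and replace the average of $b_u(j)$ by $(U_{j,m}-U_{j,m-1})/n$. With $c_j=c(\theta_{j-1})$ and $\gamma_j=\gamma(\theta_{j-1})$, the result is
\begin{equation}\label{eq-rec}
\sum_{j=1}^{i}c_j\big[\tau_{j,m}-\gamma_j\tau_{j,m-1}-(1-\gamma_j)g_{j,m}\big]\le\varepsilon_m\qquad(i\in[J]),
\end{equation}
where $\varepsilon_m=\eta N+PR+\frac2n\sum_u\delta_u$, the sum being over the files of server $m$.

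\emph{Step 3: solving the recursion.}
The weights $\gamma_j^{L-m}/c_j$, with $0^0=1$, are nonnegative and nonincreasing in $j$. The first of them equals $n$. Since \eqref{eq-rec} bounds every partial sum, summation by parts gives
\[
\sum_{j=1}^{J}\gamma_j^{L-m}\big[\tau_{j,m}-\gamma_j\tau_{j,m-1}-(1-\gamma_j)g_{j,m}\big]\le n\varepsilon_m .
\]
Now sum over $m\in[L]$. The terms in $\tau$ telescope to $\sum_j\tau_{j,L}=U_{J,L}$. Also $\sum_{m=l}^{L}\gamma_j^{L-m}(1-\gamma_j)=1-\gamma_j^{L-l+1}$. Using \eqref{eq-delta}, we obtain
\[
U_{J,L}\le|S_J|-\sum_{l=1}^{L}\sum_{j=1}^{J}f_{j,l}\gamma_j^{L-l+1}+N\Big(\eta N+PR+\frac{2JLR}K\Big).
\]
On the other hand, $M\ge H(Z\mid W+S_J)=|S_J|-U_{J,L}$. Therefore
\begin{equation}\label{eq-M}
M\ge\sum_{l=1}^{L}\sum_{j=1}^{J}f_{j,l}\gamma_j^{L-l+1}-N\Big(\eta N+PR+\frac{2JLR}K\Big).
\end{equation}

\emph{Step 4: averaging over the layers.}
For $j\in[J+1]$, compare the maximizer $S_{j-1}$ of $G_{\pi,\theta_{j-1}}$ with $S_{j-1}+(S_j\cap\cW_l)$. By Lemma \ref{le-h}.3,
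\[
\theta_{j-1}f_{j,l}\le\rho_\pi(S_j\cap\cW_l)-\rho_\pi(S_{j-1}\cap\cW_l).
\]
Thus for every server $l$,
\begin{equation}\label{eq-mean}
\sum_{j=1}^{J+1}f_{j,l}=n,\qquad\sum_{j=1}^{J+1}\theta_{j-1}f_{j,l}\le\rho_\pi(\cW_l)\le R .
\end{equation}
Jensen's inequality gives $\sum_{j=1}^{J+1}f_{j,l}\gamma(\theta_{j-1})^{L-l+1}\ge n\gamma(R/n)^{L-l+1}$.

Layer $J+1$ is missing from \eqref{eq-M}. It is empty if $\theta_J=1$. Otherwise $\theta_J=J\eta$, and \eqref{eq-mean} gives $f_{J+1,l}\le R/(J\eta)$. Since $\gamma\le1$, it follows that
\[
\lambda\ge\varphi_L\big(\gamma(R/n)\big)-\frac{LR}{J\eta N}-\eta N-PR-\frac{2JLR}K .
\]
Finally $\eta N=K^{-1/3}$ and $K^{2/3}\le J\le2K^{2/3}$, which gives \eqref{eq-key}.
\end{proof}

The error terms in \eqref{eq-key} do not depend on $n$ or $F$. So no relation between the numbers of users and files is needed in the second main result.

\begin{theorem}\label{th-lin}
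Fix $\lambda\in(0,1)$ and let $K\to\infty$. The optimal rate among schemes with a linear phase has the following limits.
\begin{enumerate}
\item If $P=0$, $L$ is fixed and $n\to\infty$, then $R^*_{\rm lin}\to r$, where $r>0$ solves $\lambda=\frac1L\sum_{l=1}^{L}(1+r)^{-l}$.
\item If $P=0$, $L$ is fixed and $n=1$, then $R^*_{\rm lin}\to r$, where $r\in(0,1)$ solves $\lambda=\frac1L\sum_{l=1}^{L}(1-r)^{l}$.
\item If $L\to\infty$ and $P/L\to0$, with $n$ arbitrary, then $LR^*_{\rm lin}\to x$, where $x>0$ solves $\lambda=\frac{1-e^{-x}}x$.
\end{enumerate}
\end{theorem}
\begin{proof}
By continuity, \eqref{eq-key} holds at $R=R^*_{\rm lin}$. Lemma \ref{le-ach} gives $LR\le1/\lambda$, so both error terms tend to zero in all three cases. The right side of each of the three equations is strictly decreasing in the unknown.

In case 1), $\gamma(R/n)-\frac1{1+R}\to0$. So every limit point $r'$ of $R$ satisfies $\lambda\ge\varphi_L(\frac1{1+r'})$, that is, $r'\ge r$. The pair \eqref{eq-ach1} with $q=\frac1{1+r}$ gives $R\le r$.

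In case 2), $\gamma(R)=1-R$. The same argument applies, using \eqref{eq-ach2} with $q=1-r$.

In case 3), $R\le1$ eventually, and $\gamma(R/n)\ge1-R$ for every $n$. Both $\varphi_L(1-z/L)$ and $\varphi_L(\frac1{1+z/L})$ tend to $\int_0^1e^{-zs}\,ds$, uniformly for bounded $z\ge0$. This integral is $(1-e^{-z})/z$ for $z>0$. So \eqref{eq-key} shows that every limit point of $LR$ is at least $x$. For any $z>x$ and large $L$, the pair \eqref{eq-ach1} with $q=\frac1{1+z/L}$ uses less memory than $\lambda N$. Hence $LR\le z$ eventually.
\end{proof}

With striping, the MN scheme has total traffic tending to $(1-\lambda)/\lambda$. In case 3) the excess over this value is
\[
x-\frac{1-\lambda}\lambda=1-\frac x{e^x-1}\in(0,1).
\]
The ratio of $x$ to $(1-\lambda)/\lambda$ tends to $1$ as $\lambda\to0$ and to $2$ as $\lambda\to1$. In case 1) with $L=2$ and $\lambda=\frac12$, the limit is $\frac{\sqrt5-1}2\approx0.618$. Striping attains $\frac12$ there, while uncoded placement needs at least $1$.

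\section{General cases}\label{sec-general}

\subsection{Fewer users}

The condition $K(M+1)\ge N$ was used only to take $m=L$ in \eqref{eq-m}. Fix $n$, $M$ and $P$, and let $K$ and $L$ tend to infinity at any relative speed. Then $m=\min\{L,\lfloor K(M+1)/n\rfloor\}$ tends to infinity. So \eqref{eq-m} and Lemma \ref{le-ach} give, over all codes,
\[
R^*\longrightarrow\frac n{M+1}.
\]
A cache of fixed size thus divides the load of every server by $M+1$, although it holds a vanishing fraction of the library.

\subsection{More parity servers}

Let $L$ and $P$ be arbitrary. Merging all servers turns a scheme of rate $R$ into a single-server scheme of rate $(L+P)R$, and preserves a linear phase. Apply Theorem \ref{th-lin}.1 to the merged system and Lemma \ref{le-ach} to the original one. For fixed $\lambda\in(0,1)$ and $K,N\to\infty$ we get
\[
\frac1\lambda-1-o(1)\le(L+P)R^*_{\rm lin}\le\frac1\lambda .
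\]
So our total traffic is asymptotically within one file of the optimum in this class, for every number of parities.

More can be said when the parities are local. Suppose that the library is divided equally among $g$ separate arrays, each with $L_0$ data servers and $P_0$ parity servers. An example is $g$ copies of the three-server system. Merging each array into one data server gives a system with $g$ servers, no parities and rate $(L_0+P_0)R$. In the other direction, the rotation in Section \ref{sub-scheme} can be carried out inside each array. So for $K(M+1)\ge N$, Theorem \ref{th-arb} gives
\[
\frac g{g+1}\cdot\frac{N-M}{M+1}\le g(L_0+P_0)R^*\le\frac N{M+1}.
\]
In the same way, for fixed $\lambda\in(0,1)$ and $K,g\to\infty$, the quantity $g(L_0+P_0)R^*_{\rm lin}$ tends to the number $x$ of Theorem \ref{th-lin}.3. These statements hold for every ratio $P_0/L_0$.

\subsection{Server failures}

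Suppose that delivery must succeed whichever $P$ servers fail, and that the failed set is known only at delivery time. If the parity servers fail, a system with $P=0$ remains, so the lower bounds for $P=0$ apply. Conversely, in our scheme the full messages of any $L$ servers determine $X_1,\ldots,X_L$. So the pairs of Lemma \ref{le-ach} for $P=0$ remain achievable.

Hence the statements of Theorems \ref{th-arb} and \ref{th-lin} for $P=0$ hold in this model for every number of parity servers. For three servers with one failure and $K,N\to\infty$, the optimal rate with a linear phase tends to the root $r>0$ of $2\lambda=(1+r)^{-1}+(1+r)^{-2}$.

\section{Conclusion}\label{sec-con}

We studied coded caching from servers that store whole files. The loss of order $L$ in the schemes of \cite{LAP,CZJW} is caused by uncoded placement. When $K(M+1)\ge N$, the rate $\frac N{(L+P)(M+1)}$ is asymptotically optimal among all codes as $\lambda\to0$ and $(P+1)/L\to0$. Among schemes with a linear phase, we found the many-user tradeoff at every fixed $\lambda$, for large libraries without parities and for wide arrays with few parities.

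Three questions remain. First, we do not know whether Theorem \ref{th-lin} holds when both phases are nonlinear; Lemma \ref{le-inc} is the only step that uses the assumption. Second, we have not found the exact tradeoff for fixed $L\ge2$ and $P\ge1$ when all servers work. For three servers our bounds differ by a factor tending to $\frac43$ at small $\lambda$. Third, the two versions of our scheme use on the order of $2^{KL}$ and $2^{KN}$ packets per file, and it would be useful to obtain a gain of order $L$ with far fewer.

\end{document}
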